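# Optimal Localisation Against a Flow by Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why should a swimmer that wants to stay near a target first drift, then swim, and then drift again? Welker and Pietzonka found this to be the best compromise between work and mean squared deviation over a finite time. Their swimmer is overdamped, moves in a constant one-dimensional flow, and chooses its initial position, swim velocity and diffusivity freely, but without feedback. We give a short proof of their result. One integration by parts and two completed squares write the objective as a constant plus non-negative terms, which vanish only for their protocol. This establishes global optimality and uniqueness at once, even among protocols whose mean position jumps. The two switching times are the conditions that a single auxiliary function vanishes at the start and at the end. We also express the Pareto front in elementary functions and recover the second-order transition to passive drifting.

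---

*Introduction –* A rower who wants to remain next to a buoy can spare her arms by starting upstream and letting the current do part of the job. A microscopic swimmer has a further decision to make, since the mobility that makes propulsion cheap also exposes it to thermal noise. In this letter, we show that the best way to make both decisions can be verified by completing squares.

In stochastic thermodynamics, uncertainty relations tie dissipation to precision [1,2], and the cost of accuracy has been studied for systems with feedback [3]. Welker and Pietzonka [4] posed a minimal accuracy problem without feedback, in the framework of optimal control [5]. Their main result is that the optimal swimmer drifts, swims and drifts again, and that it stops swimming altogether once work is weighted beyond a critical value.

Their derivation, the only one we know of, has three stages. The Euler–Lagrange equation of a non-smooth Lagrangian supplies candidate pieces of the protocol. A regularised Hamiltonian system is then studied in a singular limit to exclude jumps and repeated swim phases. Finally, the objective is integrated along the resulting ansatz and minimised over two switching times.

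We replace all three stages by one identity, Eq. (11) below. The protocol and the critical value are those of Ref. [4], and our auxiliary function is half the conjugate momentum used there. Certifying an optimum by adding a total derivative to the cost is a classical idea [6]. Moreover, once the diffusivity is eliminated, the problem in the co-moving frame is a weighted form of total variation denoising [7]. Hintermüller, Papafitsoros and Rautenberg [8] give dual optimality conditions for that problem with strictly positive weights, and Overgaard [9] treats constant weights by completing a square. Our contribution is an explicit certificate for the swimmer, checked by a single factorisation. No result of these works is needed in the proof.

*Model –* We use the model of Ref. [4], in units where the duration, the flow speed and $k_\mathrm{B}T$ equal one. A force $f(t)$ acting on a particle of diffusivity $D(t)\ge0$ produces the swim velocity $v=Df$. The position obeys

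$$
\dot x=v(t)-1+\sqrt{2D(t)}\,\xi(t),\qquad x(0)=x_0, \tag{1}
$$

with unit Gaussian white noise $\xi$. A protocol is a deterministic choice of $x_0$, $D$ and $f$.

To let protocols with jumps compete as well, we write $\mathrm dm=D\,\mathrm dt$ and allow $m$ to be any non-negative Borel measure on $[0,1)$. An atom of $m$ describes an instantaneous kick. Readers interested only in ordinary protocols can read $\mathrm dm$ as $D\,\mathrm dt$ throughout. The variance of the position is $2m([0,t])$, and its mean is

$$
\bar x(t)=x_0-t+\int_{[0,t]}f\,\mathrm dm. \tag{2}
$$

The inaccuracy $V=\int_0^1\langle x^2\rangle\,\mathrm dt$ with respect to a target at the origin and the mean work $W$ are

$$
V=\int 2(1-t)\,\mathrm dm+\int_0^1\bar x^2\,\mathrm dt,\qquad W=\int f^2\,\mathrm dm. \tag{3}
$$

For ordinary protocols, $W=\int_0^1 v^2/D\,\mathrm dt$, with $0/0=0$. We admit every protocol with finite $V$ and $W$, and identify forces that agree $m$-almost everywhere. Given a trade-off parameter $\alpha>0$, the task is to minimise

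$$
F_\alpha=V+\alpha W. \tag{4}
$$

*Static Protocol –* As a reference, take $v$ and $D$ constant. Then $v^2=DW$ and $V=D+(1-v)^2/12+[x_0-(1-v)/2]^2$. For $W>0$, the Cauchy–Schwarz inequality gives

$$
V\ge\frac{v^2}{W}+\frac{(1-v)^2}{12}\ge\frac1{W+12},
$$

with equality for $v=W/(W+12)$ and $x_0=(1-v)/2$. For $W=0$ we have $v=0$, and the best value is $V=1/12$. This is the static front of Ref. [4].

*Dynamic Protocols –* We now state the main result. For $0<\alpha\le\alpha_\mathrm c=1/54$, define the switching times by

$$
\alpha=\frac{t_1^4(1-t_1)}{2(2-t_1)^2},\quad 0<t_1\le\tfrac23,\qquad\quad t_2=1-(2\alpha)^{1/3}. \tag{5}
$$

The fraction increases strictly from $0$ to $1/54$ on $[0,2/3]$, since its numerator increases and its denominator decreases. Hence $t_1$ is well defined and $t_1\le2/3\le t_2$, with equalities exactly at $\alpha_\mathrm c$. Let

$$
h(t)=\sqrt{2\alpha(1-t)},
$$

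and let $c=c(t)$ be the point of $[t_1,t_2]$ nearest to $t$.

**Theorem.** *For every $\alpha>0$, exactly one admissible protocol minimises $F_\alpha$. For $\alpha\le1/54$, it has $x_0=\bar x^*(0)$ and the mean position*

$$
\bar x^*(t)=\dot h(c)-(t-c)=-\sqrt{\frac{\alpha}{2(1-c)}}-(t-c). \tag{6}
$$

*Before $t_1$ and after $t_2$ the particle drifts, with $v^*=D^*=0$. In between it swims, with*

$$
v^*=1-\frac{\sqrt{2\alpha}}{4(1-t)^{3/2}},\qquad f^*=\frac h\alpha,\qquad D^*=\sqrt{\frac{\alpha}{2(1-t)}}\;v^*. \tag{7}
$$

*For $\alpha\ge1/54$, it drifts throughout, with $v^*=D^*=0$ and $\bar x^*=1/2-t$.*

These formulas do define a protocol. They satisfy $v^*=\dot{\bar x}^*+1=D^*f^*$, and $(1-t_2)^{3/2}=\sqrt{2\alpha}$ gives $v^*\ge3/4$ during the swim phase, so $D^*$ is positive there. In particular, for $\alpha<\alpha_\mathrm c$, velocity and diffusivity jump at both switching times.

*Proof.* Let $\alpha\le\alpha_\mathrm c$. Follow $h$ on $[t_1,t_2]$ and continue it on both sides by tangent parabolas:

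$$
p(t)=h(c)+\dot h(c)(t-c)-\tfrac12(t-c)^2.
$$

This function is continuously differentiable with $\dot p=\bar x^*$. We claim that

$$
p(0)=p(1)=0,\qquad 0\le p\le h. \tag{8}
$$

Put $k=\sqrt{2\alpha}$, $r=\sqrt{1-t}$ and $\rho=\sqrt{1-c}$. Then $h=kr$ and $t-c=\rho^2-r^2$, so

$$
p=\frac{k(\rho^2+r^2)}{2\rho}-\frac{(\rho^2-r^2)^2}{2},\qquad
h-p=\frac{(r-\rho)^2}{2\rho}\Big[\rho(r+\rho)^2-k\Big]. \tag{9}
$$

By the first formula, $p(0)=0$ reads $k(2-t_1)=t_1^2\sqrt{1-t_1}$, and $p(1)=0$ reads $k=(1-t_2)^{3/2}$. These are the two conditions (5). The second formula gives $p\le h$, because $\rho^3\ge(1-t_2)^{3/2}=k$. Finally, $p$ is concave since $\bar x^*$ decreases, so $p\ge0$. This proves (8).

Now take any admissible protocol. Since $p$ vanishes at both ends, integration by parts in Eq. (2) gives

$$
\int_0^1\bar x\,\bar x^*\,\mathrm dt=\int_0^1\bar x\,\dot p\,\mathrm dt=\int_0^1p\,\mathrm dt-\int pf\,\mathrm dm. \tag{10}
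$$

For a general measure $m$ this is Fubini's theorem. It applies because $\dot p$ is bounded and $\int(1-t)|f|\,\mathrm dm\le\sqrt{VW}<\infty$ by Cauchy–Schwarz. Insert $\bar x^2=(\bar x-\bar x^*)^2+2\bar x\bar x^*-\dot p^2$ into Eq. (4), use Eq. (10), and complete the square in $f$. The result is

$$
\boxed{\;F_\alpha=\int_0^1(2p-\dot p^2)\,\mathrm dt+\int_0^1(\bar x-\bar x^*)^2\,\mathrm dt+\frac1\alpha\int\Big[(\alpha f-p)^2+(h^2-p^2)\Big]\mathrm dm.\;} \tag{11}
$$

The first integral does not depend on the protocol, and the other two are non-negative by (8). Both vanish for the protocol (6), (7), because its diffusivity is non-zero only where $\alpha f^*=h=p$. It is therefore a global minimiser.

Any other minimiser must also make both integrals vanish. The first of them gives $\bar x=\bar x^*$, everywhere on $[0,1)$ by right-continuity. The second gives $\alpha f=p=h$, $m$-almost everywhere. As $p(0)<h(0)$, there is no atom at $t=0$, so $x_0=\bar x^*(0)$. Equation (2) then yields $f\,\mathrm dm=v^*\mathrm dt$, and hence $\mathrm dm=(\alpha/h)v^*\mathrm dt=D^*\mathrm dt$. This proves uniqueness.

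At $\alpha=\alpha_\mathrm c$ we have $c\equiv2/3$, and the minimiser is the passive protocol $\bar x^*=1/2-t$, for which $W=0$. It remains the unique minimiser for $\alpha>\alpha_\mathrm c$, because $F_\alpha=F_{\alpha_\mathrm c}+(\alpha-\alpha_\mathrm c)W$ and $W\ge0$. ∎

The functions $h$ and $p$ have a simple meaning. Moving the particle upstream by a small distance $\delta$ at time $t$ costs at least $2h(t)\delta$ in weighted work and added variance. To first order, it lowers the remaining squared displacement of the mean by $-2\delta\int_t^1\bar x^*\,\mathrm dt'=2p(t)\delta$. The swimmer is active only while this benefit matches the price. For the passive protocol the benefit is set by $p=t(1-t)/2$, which stays below $h$ exactly when $t^2(1-t)/8\le\alpha$ for all $t$. The left side peaks at $t=2/3$ with the value $1/54$, which explains where and when swimming sets in.

The theorem also determines the entire Pareto front. In Appendix A we show that, for $0<t_1\le2/3$,

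$$
V^*=\frac{t_1^2(4-3t_1)^2}{12(2-t_1)^2},\qquad W^*=\frac{4(z-1)-\ln z}{3},\qquad z=\frac{(1-t_1)(2-t_1)}{t_1^2}. \tag{12}
$$

As $t_1$ decreases from $2/3$ to $0$, the work $W^*$ increases from $0$ to infinity, so every budget occurs once. A protocol within that budget has $V\ge V^*+\alpha(W^*-W)\ge V^*$. In particular, any inaccuracy below $1/12$ requires work. The onset of swimming is a second-order transition, as shown in Appendix B.

For the example $V=0.01$ of Ref. [4], Eq. (12) gives $t_1\simeq0.18235$ and a work of $57.0\,k_\mathrm BT$. This is slightly below the $57.3\,k_\mathrm BT$ quoted there, and compares with $88\,k_\mathrm BT$ for the static protocol.

*Conclusion –* We have proved that the protocol of Welker and Pietzonka is the unique optimum of their model, using one auxiliary function and one identity. Jumps, repeated swim phases and swimming with the flow need no separate discussion, since Eq. (11) holds for all of them.

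The identity also measures how far a given protocol is from the optimum. For $\alpha\le\alpha_\mathrm c$, an excess $\varepsilon$ in $F_\alpha$ forces $\int_0^1(\bar x-\bar x^*)^2\,\mathrm dt\le\varepsilon$. Our argument relies on a uniform flow and on the absence of feedback, and it would be interesting to find similar certificates without these assumptions.

## Appendix A: Evaluating the Pareto front

Here we compute the work and inaccuracy of the optimal protocol for $\alpha\le\alpha_\mathrm c$. By Eq. (5), $(1-t_1)^{3/2}=kz$ and $(1-t_2)^{3/2}=k$. Since $k^2=2\alpha$,

$$
W^*=\int_{t_1}^{t_2}f^*v^*\,\mathrm dt=\int_{t_1}^{t_2}\left[\frac{k\sqrt{1-t}}{\alpha}-\frac1{2(1-t)}\right]\mathrm dt=\frac43(z-1)-\frac13\ln z.
$$

This increases with $z\ge1$, and $z=(1/t_1-1)(2/t_1-1)$ decreases from infinity to $1$ on $(0,2/3]$. This gives the monotonicity used in the main text.

For the inaccuracy, note that $2(1-t)D^*=pv^*=p(1+\ddot p)$ in all three phases. Integration by parts gives

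$$
V^*=\int_0^1\big[p(1+\ddot p)+\dot p^2\big]\mathrm dt=\int_0^1p\,\mathrm dt.
$$

The function $G=2(1-t)\dot p+p$ vanishes while swimming, and $\ddot p=-1$ while drifting. Therefore

$$
\frac{\mathrm d}{\mathrm dt}\big[(1-t)\dot p^2+p\dot p\big]=\ddot p\,G=-G
$$

away from the switching times, where the bracket is continuous. Integrating over $[0,1]$ yields $\dot p(0)^2=\int_0^1G\,\mathrm dt=3\int_0^1p\,\mathrm dt$. Thus the optimal inaccuracy is fixed by the starting point alone:

$$
V^*=\frac{\bar x^*(0)^2}{3},\qquad \bar x^*(0)=t_1-\frac{k}{2\sqrt{1-t_1}}=\frac{t_1(4-3t_1)}{2(2-t_1)}.
$$

This completes Eq. (12).

## Appendix B: Order of the transition

Let $F^*(\alpha)=\min F_\alpha$. Using the minimiser for $\alpha$ as a competitor at $\beta$, and vice versa, shows that $[F^*(\beta)-F^*(\alpha)]/(\beta-\alpha)$ lies between $W^*(\alpha)$ and $W^*(\beta)$. The work $W^*$ is continuous in $\alpha$ and vanishes for $\alpha\ge\alpha_\mathrm c$. Hence $\mathrm dF^*/\mathrm d\alpha=W^*$ is continuous.

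At $t_1=2/3$, Eqs. (5) and (12) give $\mathrm dW^*/\mathrm dz=1$, $\mathrm dz/\mathrm dt_1=-27/4$ and $\mathrm d\alpha/\mathrm dt_1=1/12$. The second derivative of $F^*$ therefore jumps from $-81$ to $0$ at $\alpha_\mathrm c$, so the transition is of second order.
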